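\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\pagestyle{headings}
\title{A Short Proof of the Primal-Dual Bound\\
for Hierarchical Congestion Population Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Primal-Dual Bound}
\institute{}
\maketitle

\begin{abstract}
Dvurechensky, Gasnikov, Gasnikova, Matsievsky, Rodomanov and Usik apply an
adaptive accelerated gradient method to the dual of the equilibrium problem in
a hierarchical congestion game. They state that the averaged flows have duality
gap $O(1/T^2)$. We give a short complete proof. The hierarchy is handled by one
cancellation and one induction with Jensen's inequality, without Lagrange
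multipliers, minimax theorems or Hessians. Their general convergence theorem is
obtained with its original constant by an argument of Tseng. In the bound for
the gap, the printed constant $4$ has to be replaced by $16$, and we show that
$16$ is the best possible.
\end{abstract}

\section{Problem Statement}
This section fixes the model of \cite{DGG}, states the result to be proved, and
compares our proof with earlier ones. We use one notation for all levels of the
hierarchy.

There are $m$ directed graphs $\Gamma^1,\dots,\Gamma^m$. The graph $\Gamma^k$
has a set $\tilde E^k$ of \emph{ordinary} edges and a set $\bar E^k$ of
\emph{compound} edges, with $\bar E^m=\emptyset$. The first graph has a set
$OD^1$ of source-sink pairs with demands $d_w>0$. The source-sink pairs of
$\Gamma^{k+1}$ are the compound edges of $\Gamma^k$, so that
$OD^{k+1}=\bar E^k$. Put
\[
E=\coprod_k\tilde E^k,\qquad \bar E=\coprod_k\bar E^k,\qquad W=OD^1\sqcup\bar E .
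\]
Each $w\in OD^k$ has its own finite non-empty set $P_w$ of paths in $\Gamma^k$
and the noise parameter $\gamma_w=\gamma^k>0$.

Path flows $x=\{x_p\}$ determine $f_e(x)=\sum_{p\ni e}x_p$ and
$d_w(x)=\sum_{p\in P_w}x_p$. We write $f(x)=\{f_e(x)\}_{e\in E}$. The feasible
set is
\[
X=\{x\ge0:\ d_w(x)=d_w \text{ for } w\in OD^1,\ \
d_w(x)=f_w(x) \text{ for } w\in\bar E\}.
\]
Each $e\in E$ has a non-decreasing expense function
$\tau_e:[0,\infty)\to\mathbb R$, and $\sigma_e(f)=\int_0^f\tau_e(z)\,dz$. The
primal problem is to minimize over $X$ the function
\[
\Psi(x)=\sum_{e\in E}\sigma_e(f_e(x))+H(x),\qquad
H(x)=\sum_{w\in W}\gamma_w\sum_{p\in P_w}x_p\ln\frac{x_p}{d_w(x)},
\]
where terms with $x_p=0$ are zero.

Given $t\in\mathbb R^E$, put $g_e(t)=t_e$ for $e\in E$. Going from level $m$ to
level $1$, define for $w\in W$ and $p\in P_w$
\begin{equation}\label{eq:g}
g_p=\sum_{e\in p}g_e,\qquad
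g_w=-\gamma_w\ln\sum_{p\in P_w}\exp\frac{-g_p}{\gamma_w},\qquad
\pi_p=\exp\frac{g_w-g_p}{\gamma_w}.
\end{equation}
Then $\pi(t)$ is a probability distribution on each $P_w$. The \emph{logit flow}
$x(t)\in X$ is defined from level $1$ to level $m$ by $x_p=d_w(x)\pi_p(t)$. The
dual problem is to minimize $\phi=F+S$, where\footnote{In \cite{DGG}, $F(t)$ is
written as $\gamma^1\psi^1(t/\gamma^1)$. The division by $\gamma^k$ is to be
applied to the path lengths, as the logit formula (1) of that paper requires.}
\[
F(t)=-\sum_{w\in OD^1}d_wg_w(t),\quad
S(t)=\sum_{e\in E}\sigma_e^*(t_e),\quad
\sigma_e^*(s)=\sup_{f\ge0}\{sf-\sigma_e(f)\}.
\]

A \emph{complete route} for $w$ is obtained by choosing a path in $P_w$ and
replacing each compound edge in it by a complete route for that edge. Let $l_w$
be the largest number of edges in such a route, counted with multiplicity, and
let
\[
\gamma=\min_k\gamma^k,\qquad L_2=\frac1\gamma\sum_{w\in OD^1}d_wl_w^2 .
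\]

The method of \cite{DGG} starts from a point $\bar t$ and a guess $L_0$ of the
smoothness constant. After $T$ iterations it gives a dual point $y^T$ and an
average $\bar x^T$ of logit flows. Let $t^*$ be a dual solution and
$\hat t=\{\tau_e(f_e(\bar x^T))\}_{e\in E}$. The main result
\cite[Theorem~4]{DGG} is the estimate
\begin{equation}\label{eq:claim}
\begin{gathered}
0\le\phi(y^T)+\Psi(\bar x^T)\le\frac{CL_2R_2^2}{T^2},\\
R_2^2=\tfrac12\max\{\norm{\bar t-t^*}_2^2,\ \norm{\hat t-t^*}_2^2\}.
\end{gathered}
\end{equation}
It rests on a general convergence theorem \cite[Theorem~2]{DGG}. We prove both,
for the same algorithm and in the same generality, with two corrections. First,
\cite{DGG} tacitly assumes that $L_0$ is at most twice the smoothness constant;
our bounds show the dependence on $L_0$. Second, \eqref{eq:claim} is printed
with $C=4$, and in that form it is false. For $L_0\le L_2$ the best constant is
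$C=16$ (Theorems~\ref{th:main} and~\ref{th:sharp}). The value $C=4$ is correct
if $R_2^2$ is replaced by $\frac12\norm{\hat t-\bar t}_2^2$.

The known route to \eqref{eq:claim} goes through the variational principle, the
formula for $\nabla F$, and a Lipschitz bound for $\nabla F$. These are stated
without detailed proofs in \cite{DGG,GGMU}. Convexity of the primal problem is
obtained in \cite{GGMU} from Lagrange multipliers and an induction over nested
value functions. For $m=1$ and a related method, the argument is written out in
\cite[Sects.~3 and~5]{Baim}, with a minimax interchange and a quoted Lipschitz
bound. For two-level nested logit models with ordered noise parameters,
smoothness has been proved by estimating the Hessian \cite{MNS1} and through
strong convexity of the conjugate \cite{MNS2}.

Our proof is simpler in two places: 1) one cancellation gives all the duality
that is needed, so the variational principle is not used
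(Lemma~\ref{lem:dual}); 2) one induction then gives both the gradient and the
smoothness constant, without differentiation, for any $m$ and any order of the
$\gamma^k$ (Lemma~\ref{lem:smooth}). For the general convergence theorem we
follow Tseng \cite{Tseng}. His argument is much shorter than that of
\cite{DGG}, and we claim no improvement on it.

\section{General Numerical Method}
In this section, $\phi=F+S$ is any composite function on a closed convex set $Q$
in a finite-dimensional space with an arbitrary norm. The function $S$ is
proper, closed and convex on $Q$. The function $F$ is convex and differentiable,
and
\begin{equation}\label{eq:smooth}
F(u)\le F(t)+\ip{\nabla F(t)}{u-t}+\frac{L_F}{2}\norm{u-t}^2,\qquad t,u\in Q .
\end{equation}
This holds, in particular, if $\nabla F$ is $L_F$-Lipschitz. A differentiable
$1$-strongly convex function $\omega$ defines the Bregman divergence
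\[
V_z(u)=\omega(u)-\omega(z)-\ip{\nabla\omega(z)}{u-z}\ge\tfrac12\norm{u-z}^2 .
\]

\subsection{Algorithm description}
Algorithm~\ref{alg} is the method of \cite{DGG}, an adaptive composite version
of the method of \cite{AO}. Only the notation is changed: our $t^i$, $A_i$ and
$\alpha_i/A_i$ are $x_i$, $\alpha_i^2L_i$ and $\tau_{i-1}$ there.

\begin{algorithm}
\begin{algorithmic}
\Require $\bar t\in Q$, $T\ge1$, $L_0>0$.
\State $y^0\gets\bar t$, $z^0\gets\bar t$, $A_0\gets0$
\For{$i=1,\dots,T$}
  \State $L_i\gets\max\{L_0,L_{i-1}/2\}$
  \Loop
    \State find $\alpha_i>0$ and $A_i$ from $A_i=A_{i-1}+\alpha_i=L_i\alpha_i^2$
    \State $t^i\gets(A_{i-1}y^{i-1}+\alpha_iz^{i-1})/A_i$
    \State $\ell_i(u):=F(t^i)+\ip{\nabla F(t^i)}{u-t^i}+S(u)$
    \State $y^i\gets\argmin_{u\in Q}\{\ell_i(u)+\frac{L_i}{2}\norm{u-t^i}^2\}$
    \State \textbf{if} $\phi(y^i)\le\ell_i(y^i)+\frac{L_i}{2}\norm{y^i-t^i}^2$
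           \textbf{then break}
    \State $L_i\gets2L_i$
  \EndLoop
  \State $z^i\gets\argmin_{u\in Q}\{\alpha_i\ell_i(u)+V_{z^{i-1}}(u)\}$
\EndFor
\State \Return $y^T$
\end{algorithmic}
\caption{The method of \cite{DGG}.}\label{alg}
\end{algorithm}

By \eqref{eq:smooth}, $L_i$ is doubled only when $L_i<L_F$. Hence
\[
L_i\le L:=\max\{L_0,2L_F\}\qquad\text{for all } i .
\]

\subsection{Convergence rate}
The proof below is Tseng's \cite{Tseng}, written for variable $L_i$. Inequality
\eqref{eq:three} goes back to Chen and Teboulle \cite{CT}, and the growth of
$A_i$ is estimated as in \cite{Nes13}.

\begin{theorem}\label{th:gen}
We have $A_T\ge T^2/(4L)$ and, for every $u\in Q$,
\begin{equation}\label{eq:cert}
A_T\phi(y^T)\le\sum_{i=1}^T\alpha_i\ell_i(u)+V_{\bar t}(u).
\end{equation}
In particular, if $L_0\le2L_F$, $t^*$ minimizes $\phi$ on $Q$, and
$R^2=2V_{\bar t}(t^*)$, then
\[
\phi(y^T)-\phi(t^*)\le\frac{4L_FR^2}{T^2}.
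\]
\end{theorem}
\begin{proof}
The function $G=\alpha_i\ell_i+V_{z^{i-1}}-V_{z^i}$ is convex, because the two
divergences differ by an affine function. The point $z^i$ minimizes
$G+V_{z^i}$. So, for $u_s=z^i+s(u-z^i)$ and $s\downarrow0$,
\[
s\,(G(u)-G(z^i))\ge G(u_s)-G(z^i)\ge-V_{z^i}(u_s)=o(s).
\]
Thus $G(z^i)\le G(u)$, that is,
\begin{equation}\label{eq:three}
\alpha_i\ell_i(z^i)+V_{z^{i-1}}(z^i)
\le\alpha_i\ell_i(u)+V_{z^{i-1}}(u)-V_{z^i}(u).
\end{equation}
Let $v=(A_{i-1}y^{i-1}+\alpha_iz^i)/A_i\in Q$. Since $A_i=L_i\alpha_i^2$, we have
$A_iL_i\norm{v-t^i}^2=\norm{z^i-z^{i-1}}^2$. Therefore
\begin{align*}
A_i\phi(y^i)
&\le A_i\ell_i(v)+\tfrac12\norm{z^i-z^{i-1}}^2\\
&\le A_{i-1}\ell_i(y^{i-1})+\alpha_i\ell_i(z^i)+V_{z^{i-1}}(z^i)\\
&\le A_{i-1}\phi(y^{i-1})+\alpha_i\ell_i(u)+V_{z^{i-1}}(u)-V_{z^i}(u).
\end{align*}
The first line uses the exit test and the minimality of $y^i$. The second uses
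convexity of $\ell_i$ and the lower bound for $V$. The third uses
$\ell_i\le\phi$ and \eqref{eq:three}. (For $i=1$ the terms with $A_0=0$ are
absent.) Summation over $i$ gives \eqref{eq:cert}. Next,
\begin{equation}\label{eq:growth}
\sqrt{A_i}-\sqrt{A_{i-1}}=\frac{\alpha_i}{\sqrt{A_i}+\sqrt{A_{i-1}}}
\ge\frac{\alpha_i}{2\sqrt{A_i}}=\frac1{2\sqrt{L_i}},
\end{equation}
so $A_T\ge T^2/(4L)$. For the last claim, take $u=t^*$ and use $\ell_i\le\phi$,
$\sum_i\alpha_i=A_T$ and $L=2L_F$.
\qed
\end{proof}

If iteration $i$ makes $n_i$ trials, then $L_i\ge2^{n_i-2}L_{i-1}$. So the
method evaluates $F$ at most $2\sum_in_i\le4T+2\log_2(L/L_0)$ times. This is the
count of \cite{Nes13}, and for $L_0\le 2L_F$ it gives \cite[Theorem~3]{DGG}.

\section{Application to the Equilibrium Problem}
We return to the functions $F$ and $S$ of Section~1. The identity behind the
first lemma is a network version of a telescoping argument from
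entropy-regularized dynamic programming \cite{Nachum,ODon}.

\begin{lemma}\label{lem:dual}
The function $H$ is convex on $X$. For all $x\in X$ and $t\in\mathbb R^E$,
\begin{equation}\label{eq:dual}
F(t)+\ip{t}{f(x)}+H(x)\ge0,\qquad\text{with equality for } x=x(t).
\end{equation}
\end{lemma}
\begin{proof}
Let $q$ range over the positive vectors whose entries sum to one on each $P_w$.
Non-negativity of relative entropy (Gibbs' inequality) gives
\[
H(x)=\sup_q\sum_{w\in W}\gamma_w\sum_{p\in P_w}x_p\ln q_p ,
\]
and $q$ attains the supremum if $x_p=d_w(x)q_p$ for all $w$ and $p\in P_w$. As a
supremum of linear functions, $H$ is convex. For $q=\pi(t)$ we have
$\gamma_w\ln q_p=g_w-\sum_{e\in p}g_e$, so the double sum equals
\[
\sum_{w\in OD^1\sqcup\bar E}d_w(x)g_w-\sum_{e\in E\sqcup\bar E}f_e(x)g_e
=-F(t)-\ip{t}{f(x)} .
\]
Here the terms indexed by $\bar E$ cancel because $x\in X$.
\qed
\end{proof}

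The second lemma uses Hoeffding's lemma \cite{Hoef}: if a random variable $\xi$
takes values in an interval of length $r$, then
$\ln\Ex\exp\xi\le\Ex\xi+r^2/8$.

\begin{lemma}\label{lem:smooth}
For all $t,h\in\mathbb R^E$,
\[
0\le F(t+h)-F(t)+\ip{h}{f(x(t))}\le\frac{L_2}{4}\norm{h}_2^2 .
\]
Consequently, $F$ is convex and differentiable, $\nabla F(t)=-f(x(t))$, and
\eqref{eq:smooth} holds in the Euclidean norm with the constant $L_2/2$.
\end{lemma}
\begin{proof}
For the left inequality, apply \eqref{eq:dual} with $x=x(t)$ at the points $t+h$
and $t$, and subtract.

For the right inequality, we follow one user. For $e\in E$, let
$N_e\in\mathbb R^E$ be the unit vector of $e$. For $w\in W$, draw $p\in P_w$
with probability $\pi_p=\pi_p(t)$, and let $N_w$ be the sum of independent
copies of $N_e$, $e\in p$. Thus $N_w$ counts the edges of a random complete
route. The expected numbers of draws of the paths, summed over $w\in OD^1$ with
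weights $d_w$, obey the recursion that defines $x(t)$. Hence
$f(x(t))=\sum_{w\in OD^1}d_w\Ex N_w$.

Put $\Delta=g(t)-g(t+h)$. We claim that
\[
\exp(\Delta_a/\gamma)\le\Ex\exp(-\ip{h}{N_a}/\gamma),\qquad a\in E\sqcup W .
\]
On $E$ this is an equality. For $w\in W$, we use in turn \eqref{eq:g}, Jensen's
inequality for the power $\gamma_w/\gamma\ge1$, and induction from level $m$ to
level $1$:
\begin{align*}
\exp\frac{\Delta_w}{\gamma}
&=\Bigl(\sum_{p\in P_w}\pi_p\exp\frac{\Delta_p}{\gamma_w}\Bigr)^{\gamma_w/\gamma}
\le\sum_{p\in P_w}\pi_p\prod_{e\in p}\exp\frac{\Delta_e}{\gamma}\\
&\le\sum_{p\in P_w}\pi_p\prod_{e\in p}\Ex\exp\frac{-\ip{h}{N_e}}{\gamma}
=\Ex\exp\frac{-\ip{h}{N_w}}{\gamma}.
\end{align*}
Any two values $N,N'$ of $N_w$ are non-negative vectors with coordinate sum at
most $l_w$, so $\norm{N-N'}_2^2\le\norm{N}_2^2+\norm{N'}_2^2\le2l_w^2$.
Hoeffding's lemma with $r=\sqrt2\,l_w\norm{h}_2/\gamma$ now gives
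\[
\Delta_w\le-\ip{h}{\Ex N_w}+\frac{l_w^2}{4\gamma}\norm{h}_2^2 .
\]
It remains to multiply by $d_w$ and sum over $w\in OD^1$.
\qed
\end{proof}

We can now prove the main result. Run Algorithm~\ref{alg} with $Q=\mathbb R^E$
and $\omega=\frac12\norm{\cdot}_2^2$; the constraints
$t_e\in\operatorname{dom}\sigma_e^*$ are part of $S$. Let $L_F\le L_2/2$ be the
least constant in \eqref{eq:smooth}. Then $L=\max\{L_0,2L_F\}\le L_2$ whenever
$L_0\le L_2$. The averaging used below is Nesterov's \cite{Nes05}, and the test
point $u=\hat t$ is used for $m=1$ in \cite{Baim}.

\begin{theorem}\label{th:main}
Let $x^i=x(t^i)$, $\bar x^T=\frac1{A_T}\sum_{i=1}^T\alpha_ix^i$,
$\bar f=f(\bar x^T)$ and $\hat t=\{\tau_e(\bar f_e)\}_{e\in E}$. Then
$\bar x^T\in X$ and
\begin{equation}\label{eq:main}
0\le\phi(y^T)+\Psi(\bar x^T)\le\frac{2L\norm{\hat t-\bar t}_2^2}{T^2}
\le\frac{16LR_2^2}{T^2}.
\end{equation}
In particular, \eqref{eq:claim} holds with $C=16$ if $L_0\le L_2$.
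\end{theorem}
\begin{proof}
The set $X$ is convex, so $\bar x^T\in X$. For $f\ge0$, the definition of
$\sigma_e^*$ gives
\begin{equation}\label{eq:young}
S(t)-\ip{t}{f}+\sum_{e\in E}\sigma_e(f_e)\ge0 .
\end{equation}
Equality holds if $t_e=\tau_e(f_e)$ for all $e$, since the $\tau_e$ are
non-decreasing. Adding \eqref{eq:dual} and \eqref{eq:young}, we get
$\phi(t)+\Psi(x)\ge0$ for all $t$ and all $x\in X$.

By Lemma~\ref{lem:smooth} and the equality case of \eqref{eq:dual},
$\ell_i(u)=S(u)-\ip{u}{f(x^i)}-H(x^i)$. Convexity of $H$ and the equality case of
\eqref{eq:young} then give
\[
\frac1{A_T}\sum_{i=1}^T\alpha_i\ell_i(\hat t)
\le S(\hat t)-\ip{\hat t}{\bar f}-H(\bar x^T)=-\Psi(\bar x^T).
\]
So \eqref{eq:cert} with $u=\hat t$ bounds the gap by
$\norm{\hat t-\bar t}_2^2/(2A_T)$. Finally, $A_T\ge T^2/(4L)$, and
$\norm{\hat t-\bar t}_2^2\le8R_2^2$ by the triangle inequality.
\qed
\end{proof}

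This completes the proof of the main result. The last theorem explains why the
constant had to be changed.

\begin{theorem}\label{th:sharp}
Fix $L_0\ge1/2$. For each $T$ there is a one-level game with continuous
expenses, $L_2=1$ and $L_F=1/2$, such that the method started at
$\bar t=\{\tau_e(0)\}_{e\in E}$ gives
\[
\phi(y^T)+\Psi(\bar x^T)\ge(16-o(1))\frac{L_0R_2^2}{T^2}>0,\qquad T\to\infty .
\]
\end{theorem}
\begin{proof}
Take two parallel edges, unit demand and $\gamma=1$. Then $L_2=1$ and
$F(t)=\ln(\exp(-t_1)+\exp(-t_2))$, for which $L_F=1/2$. Hence $L_i=L_0$ for all
$i$, whatever the expenses are. The numbers $\alpha_i=\sqrt{A_i/L_0}$ increase
and are $o(A_i)$. So \eqref{eq:growth} is asymptotically an equality, and
$A_T\sim T^2/(4L_0)$. Put
\[
b_i=\frac{A_i+\alpha_i}2,\qquad c=b_T+T\sim\frac{T^2}{8L_0},\qquad
\tau_1(f)=2cf^{1/T},\qquad \tau_2(f)=c .
\]
The function $\sigma_2^*$ is zero on $(-\infty,c]$ and $+\infty$ elsewhere, and
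$F$ strictly decreases in $t_2$. So $t^*$ and all iterates have second
coordinate $c$, and we identify these points with their first coordinates. At a
point $s$, the logit flow on the first edge is $\pi(s)=1/(1+\exp(s-c))$.

Since $\pi\le1$ and $\sigma_1^*$ is non-decreasing, the two minimization steps
satisfy $y^i\le t^i+1/L_0$ and $z^i\le z^{i-1}+\alpha_i$. In particular,
$z^i\le A_i$. If $y^{i-1}\le A_i/2$, as is the case for $i=1$, then
\[
A_i\Bigl(t^i+\frac1{L_0}\Bigr)=A_{i-1}y^{i-1}+\alpha_iz^{i-1}+\alpha_i^2
\le\frac{A_{i-1}A_i}2+\alpha_iA_i=A_ib_i ,
\]
so $t^i,y^i\le b_i\le A_{i+1}/2$. By induction, $t^i\le b_T=c-T$ for all
$i\le T$. Hence $\bar f_1\ge\pi(c-T)\to1$ and
$\Psi(\bar x^T)\ge\sigma_1(\bar f_1)-\ln2\sim2c$. The flow $x=(0,1)$ has
$\Psi(x)=c$, so $\phi(y^T)\ge-c$. Thus the gap is at least $(1-o(1))c$.

The point $t^*$ solves the optimality condition $s=\tau_1(\pi(s))$. Its
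right-hand side decreases in $s$, is at least $c$ at $s=c$, and is less than
$2c\exp(-1)<c$ at $s=c+T$. So $c\le t^*\le c+T$. Since $\bar t=0$ and
$0\le\hat t\le2c$, we get $R_2^2\sim c^2/2$. Therefore
$c\sim2R_2^2/c\sim16L_0R_2^2/T^2$.
\qed
\end{proof}

For $L_0=1$, the value suggested in \cite{DGG}, this shows that no $C<16$ is
possible in \eqref{eq:claim}. For $L_0=1/2$, it shows that $C=4$ fails even when
the method is given the exact smoothness constant. It fails all the more if
$L_2$ in \eqref{eq:claim} is read as $L_F$.

The printed inequality does follow from \eqref{eq:main} whenever $L\le L_2/4$.
This is so, for example, if $L_0\le2L_F$, $l_w\ge4$ for all $w\in OD^1$, and no
complete route repeats an edge. Indeed, in the proof of Lemma~\ref{lem:smooth}
one then has $\norm{N}_2^2\le l_w\le l_w^2/4$, which gives $L_F\le L_2/8$.

\end{document}
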